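\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Wi}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{The smoothed complexity of Douglas-Rachford splitting\\ for weakly convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear rates for nonconvex Douglas-Rachford splitting rest on error bounds, and they hold only after an unspecified number of iterations. We show that a Gaussian linear perturbation of the objective removes both limitations. For the sum of any function with Lipschitz gradient and any lower semicontinuous function with bounded domain, the expected number of iterations needed to reach residual $\varepsilon$ is $O(\log(1/\varepsilon))$, even if the starting point is chosen after the perturbation. We also determine the constant. For $\rho$-weakly convex problems on a compact convex set $K$, with stepsize $\gamma$ and small noise level $\sigma$, the worst asymptotic cost of one digit of accuracy is of exact order $(\Wi(2\rho K/\sigma)-1)/(\gamma\rho)$, where $\Wi$ is the Wills functional of convex geometry. This holds for every $K$, with no further dependence on the dimension. The main tool is a quantitative Sard theorem for nonsmooth functions, which counts isocost surfaces instead of assuming that they are separated.
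\end{abstract}

\section{Introduction and motivation}

Splitting methods minimize a sum by handling one term at a time. They are routinely applied to nonconvex models in signal processing and statistics, many of which take the form
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)=f(x)+g(x),
\end{equation}
where $f$ has an $L$-Lipschitz gradient and $g$ is proper and lower semicontinuous (lsc). For a stepsize $\gamma>0$ and a relaxation parameter $\lambda\in(0,2)$, the Douglas-Rachford (DR) method reads
\begin{equation}\label{DR}
\left\{\begin{aligned}
x^k&=\prox_{\gamma f}(z^k),\\
y^k&\in\prox_{\gamma g}(2x^k-z^k),\\
z^{k+1}&=z^k+\lambda(y^k-x^k).
\end{aligned}\right.
\end{equation}
It is stopped when the residual $r_k=\gamma^{-1}\|x^k-y^k\|$ is at most a tolerance $\varepsilon$.

The convex theory of \eqref{DR} goes back to Lions and Mercier \cite{LM}. Without convexity, the analysis relies on a merit function, such as the one of Li and Pong \cite{LP} or the Douglas-Rachford envelope (DRE) \cite{PSB,TP}. Its decrease gives subsequential convergence and an $O(\varepsilon^{-2})$ iteration bound. Atenas \cite{A} combined the DRE with the descent framework of \cite{ASSS} to prove local linear convergence for weakly convex problems. That theorem has two hypotheses inherited from Luo and Tseng \cite{LT}: an error bound, and proper separation of isocost surfaces, which asks nearby critical points to have the same value. Other rate results assume the Kurdyka-{\L}ojasiewicz inequality \cite{ABS,LP}. Recently, Atenas and Solodov \cite{AS} obtained stationarity of cluster points without smoothness or weak convexity, using vanishing stepsizes.

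Linear convergence is what one commonly observes, for instance in \cite[Section 5]{A}, and these results leave two questions about it. The first is why it is so common, when its hypotheses can be verified only for special classes of functions. The second is how long the method takes. A rate valid for all sufficiently large $k$ does not bound the running time, since the iterates may slow down near many almost critical points before reaching the last one.

We answer both questions in the smoothed model of Spielman and Teng \cite{ST}. The problem is arbitrary, but its linear term is slightly random:
\begin{equation}\label{tilt}
\varphi_v=f_v+g,\qquad f_v=f-\ip{v}{\cdot},\qquad v\sim\mathcal N(0,\sigma^2I).
\end{equation}
Suppose $\varphi$ is $\rho$-weakly convex, $\gamma\rho\le1$, and $\dom g$ lies in a compact convex set $K$. Put
\begin{equation}\label{Lambda}
W=\Wi(2\rho K/\sigma),\qquad \Lambda=\frac{W-1}{2\gamma\rho},\qquad\text{where}\quad
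\Wi(A)=\frac1{(2\pi)^{d/2}}\int_{\R^d}e^{-\dist(u,A)^2/2}\,du
\end{equation}
is the Wills functional. Let $T_\varepsilon(v)$ be the largest number of iterations with $r_k>\varepsilon$, over all starting points with a given bound on the initial gap. We prove that
\begin{equation}\label{main}
\frac{\Lambda}{\lambda}\ \le\ \sup_{f,g}\ \limsup_{\varepsilon\downarrow0}\frac{\E\,T_\varepsilon}{\ln(1/\varepsilon)}\ \le\ C'(1+\Lambda),
\end{equation}
where $C'$ depends only on $\lambda$ and $\gamma L$. The two sides have the same order when $\Lambda\ge1$, which holds as soon as $\gamma\sigma$ is at most the Gaussian width of $K$. With one more factor $1+\ln W$, the upper bound holds at every accuracy. It also holds for every lsc $g$, with $2/\gamma$ in place of $\rho$. No error bound, semialgebraicity or second derivative is assumed.

Linear perturbations are known to improve problems qualitatively. Drusvyatskiy and Lewis \cite{DL} used Minty's parametrization \cite{Mi} to show that critical points of lower-$C^2$ functions generically satisfy strict complementarity, and we borrow this device. Stronger generic properties are proved for semialgebraic functions in \cite{DIL,DD}, without iteration bounds. On the quantitative side, random tilts are used for stochastic convex problems in \cite{ADS}. Cortild and Cartis \cite{CC} study smoothed complexity under a random quadratic perturbation, which makes a convex objective strongly convex. A linear perturbation adds no curvature, and $\varphi_v$ may have exponentially many critical points. We know of no earlier bound of the type \eqref{main} for general nonconvex problems.

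Our contributions come in two parts. The first concerns functions only. We bound the expected number of values that $\varphi_v$ takes on its $\varepsilon$-critical points, counted at resolution $\varepsilon^2$, by a quantity independent of $\varepsilon$. Counting almost critical values is an idea of Yomdin \cite{Y}, whose estimates depend on the dimension and the order of smoothness. The second part concerns the algorithm. An iteration with residual about $\varepsilon$ visits such a value and lowers the DRE by about $\gamma\varepsilon^2$. Hence the expected number of these iterations is also bounded independently of $\varepsilon$.

Section~\ref{s:back} collects the background, and Section~\ref{s:count} contains the counting results. In Section~\ref{s:DR} we prove generic linear convergence and both sides of \eqref{main}. Section~\ref{s:ex} gives examples, and Section~\ref{s:end} discusses the scope of the results.

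\section{Background material}\label{s:back}

\subsection{Notation and basic definitions}

We use the Euclidean norm and the terminology of \cite{RW}. Closed balls are written $B(x,r)$, and $\iota_K$ is the indicator function of $K$. A point $x$ is critical for $\varphi$ if $0\in\partial\varphi(x)$, where $\partial$ is the limiting subdifferential. The Moreau envelope $e_\gamma\varphi(x)$ is the infimum of $\varphi+\frac1{2\gamma}\|\cdot-x\|^2$, and $\prox_{\gamma\varphi}(x)$ is the set of minimizers. If $\varphi$ is proper, lsc and prox-bounded, and $\gamma$ is below its threshold $\gamma_\varphi$, then the envelope is continuous and the proximal map has nonempty values and closed graph \cite[Theorem 1.25]{RW}. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. In that case
\begin{equation}\label{smooth}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\tfrac L2\|y-x\|^2.
\end{equation}

A function $\varphi$ is $\rho$-weakly convex if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. Every $s\in\partial\varphi(x)$ then satisfies
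\begin{equation}\label{subgrad}
\varphi(y)\ge\varphi(x)+\ip{s}{y-x}-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y\in\R^d.
\end{equation}
Throughout, $K$ is a compact convex set with more than one point that meets $\dom\varphi$. For any proper lsc $\varphi$, weakly convex or not, and any $\rho>0$, define
\[
S_\rho=\{(x,s):\ x\in K\cap\dom\varphi\text{ and \eqref{subgrad} holds}\}.
\]
This set is closed, by lower semicontinuity. It is contained in the graph of $\partial\varphi$ over $K$, and equals it if $\varphi$ is $\rho$-weakly convex. We say $x$ is \emph{$\varepsilon$-critical for $v$} if $(x,s)\in S_\rho$ for some $s$ with $\|s-v\|\le\varepsilon$. By \eqref{subgrad}, two such points satisfy
\begin{equation}\label{values}
|\varphi_v(x)-\varphi_v(x')|\le\varepsilon\|x-x'\|+\tfrac\rho2\|x-x'\|^2,\qquad \varphi_v=\varphi-\ip v\cdot .
\end{equation}

The density of $\mathcal N(0,\tau^2I)$ is $p_\tau$, and $\xi$ is a standard Gaussian vector. A Lipschitz map $G:\R^d\to\R^d$ is differentiable almost everywhere. For measurable $A\subseteq\R^d$, the area formula \cite[Chapter 3]{EG} gives
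\begin{equation}\label{area}
\int_A|\det\nabla G(u)|\,p_\sigma(G(u))\,du=\int_{\R^d}\#\big(A\cap G^{-1}(v)\big)\,p_\sigma(v)\,dv.
\end{equation}

\subsection{The Wills functional}

The functional $\Wi$ in \eqref{Lambda} is translation invariant, monotone under inclusion, and continuous for the Hausdorff distance. Hadwiger's formula \cite{H}, see also \cite[Theorem 2.1]{Mo}, expresses it through the intrinsic volumes $V_j(K)\ge0$:
\begin{equation}\label{hadwiger}
\Wi(tK)=\sum_{j=0}^d\Big(\frac{t}{\sqrt{2\pi}}\Big)^jV_j(K)=1+t\,w(K)+\cdots,\qquad t\ge0.
\end{equation}
Here $w(K)=\E\max_{x\in K}\ip\xi x>0$ is the Gaussian width. The facts in the next lemma are known \cite{Mc,Mo}; the second inequality is McMullen's.

\begin{lemma}\label{l:wills}
For $t\ge0$ and $\alpha\ge1$, one has $\Wi(\alpha tK)\le\Wi(tK)^\alpha$ and $\Wi(tK)\le e^{tw(K)}$. If $P$ is a polytope, then
\begin{equation}\label{faces}
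\Wi(tP)=1+\sum_{F}\Big(\frac t{\sqrt{2\pi}}\Big)^{\dim F}\vol_{\dim F}(F)\,\beta_F.
\end{equation}
The sum runs over the faces of positive dimension, and $\beta_F$ is the standard Gaussian measure of the normal cone $N_F$ within the subspace orthogonal to $F$.
\end{lemma}

\begin{proof}
The function $(u,t)\mapsto\dist(u,tK)^2$ is convex for $t\ge0$. Marginals of log-concave functions are log-concave \cite{P}, so $t\mapsto\ln\Wi(tK)$ is concave. It has value $0$ and slope $w(K)$ at $t=0$, which gives both inequalities. For \eqref{faces}, split the integral in \eqref{Lambda} over the sets $tF+N_F$. The vertices contribute $1$ in total.
\end{proof}

\section{Counting isocost surfaces through the Moreau envelope}\label{s:count}

In this section $\varphi$ is any proper lsc function, $\rho>0$, and $v\sim\mathcal N(0,\sigma^2I)$. We assume $S_\rho\ne\emptyset$, since otherwise there is nothing to count. We first treat critical points, and then almost critical values.

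\subsection{Critical points and the error bound}

The next lemma is a form of Minty's parametrization. When $\varphi$ is $\rho$-weakly convex with domain in $K$, one may take for $G$ the rescaled envelope gradient $u\mapsto\nabla e_{1/a}\varphi(u/a)$.

\begin{lemma}\label{l:minty}
Let $a\ge2\rho$. There is a $\rho^{-1}$-Lipschitz map $X:\R^d\to K$ such that $G(u)=u-aX(u)$ has the following properties.
\begin{itemize}
\item[(i)] If $(x,s)\in S_\rho$, then $X(s+ax)=x$ and $G(s+ax)=s$.
\item[(ii)] $G$ is nonexpansive, and $\ip{G(u)-G(u')}{X(u)-X(u')}\ge-\rho\|X(u)-X(u')\|^2$.
\item[(iii)] $\int p_\sigma(G(u))\,du\le\Wi(aK/\sigma)$. Moreover, $Z_\tau(v)=\int p_\tau(G(u)-v)\,du$ satisfies $\E Z_\tau\le\Wi(aK/\sigma)$ for all $\tau>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(x,s)\in S_\rho$, the affine function $\varphi(x)+\frac\rho2\|x\|^2+\ip{s+\rho x}{\cdot-x}$ lies below $\varphi+\frac\rho2\|\cdot\|^2$ and touches it at $x$. Let $\psi$ be the supremum of these functions plus $\iota_K$. Then $\psi$ is proper, lsc and convex, and $s+\rho x\in\partial\psi(x)$ on $S_\rho$. Let $X(u)$ be the minimizer of $\psi+\frac{a-\rho}2\|\cdot\|^2-\ip u\cdot$. It is characterized by
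\[
u-(a-\rho)X(u)=G(u)+\rho X(u)\in\partial\psi(X(u)).
\]
This gives (i), and monotonicity of $\partial\psi$ gives the inequality in (ii). Write $\hat X=X(u)-X(u')$ and $\hat G=G(u)-G(u')$, so that $u-u'=\hat G+a\hat X$. Then
\[
\ip{u-u'}{\hat X}\ge(a-\rho)\|\hat X\|^2,\qquad \|u-u'\|^2\ge\|\hat G\|^2+a(a-2\rho)\|\hat X\|^2,
\]
which proves both Lipschitz bounds. Since $\|G(u)\|\ge\dist(u,aK)$, the first bound in (iii) follows by rescaling. Finally, put $\sigma'=(\sigma^2+\tau^2)^{1/2}$. Tonelli's theorem and \eqref{hadwiger} give $\E Z_\tau=\int p_{\sigma'}(G(u))\,du\le\Wi(aK/\sigma')\le\Wi(aK/\sigma)$.
\end{proof}

For weakly convex $\varphi$, the next result says that both regularity hypotheses of \cite{A} hold on bounded sets for almost every $v$. Indeed, finitely many critical points always have separated isocost surfaces.

\begin{proposition}[Generic error bound]\label{p:generic}
Let $\mathcal C(v)=\{x:(x,v)\in S_\rho\}$. Then $\E\,\#\mathcal C(v)\le\Wi(2\rho K/\sigma)$. Moreover, for almost every $v$ there are $\ell,\varepsilon_0>0$ such that
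\begin{equation}\label{EB}
\dist(x,\mathcal C(v))\le\ell\|s-v\|\qquad\text{whenever }(x,s)\in S_\rho,\ \|s-v\|\le\varepsilon_0.
\end{equation}
\end{proposition}

\begin{proof}
Take $a=2\rho$. The map $x\mapsto v+ax$ injects $\mathcal C(v)$ into $G^{-1}(v)$. As $|\det\nabla G|\le1$, the first claim follows from \eqref{area} and Lemma~\ref{l:minty}(iii).

Now apply \eqref{area} to the set where $\nabla G$ is singular or does not exist. For almost every $v$, it follows that $G$ has an invertible derivative at every point of $G^{-1}(v)$. Fix such a $v$ with $\mathcal C(v)$ finite, and let $\bar x\in\mathcal C(v)$. There is $\kappa>0$ such that all $(x,s)\in S_\rho$ near $(\bar x,v)$ satisfy
\[
\|s-v\|=\|G(s+ax)-G(v+a\bar x)\|\ge\kappa\|s+ax-v-a\bar x\|\ge\kappa\rho\|x-\bar x\|.
\]
Since $K$ is compact and $S_\rho$ is closed, every pair in $S_\rho$ with $\|s-v\|$ small enough lies in one of these finitely many neighborhoods.
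\end{proof}

\subsection{Almost critical values}

Proposition~\ref{p:generic} gives no control of $\varepsilon_0$, and hence no iteration bound. For that purpose we count values at a positive tolerance. Let $n_{\varepsilon,\delta}(v)$ be the largest number of $\varepsilon$-critical points for $v$ whose values under $\varphi_v$ differ pairwise by at least $\delta$. The sets $\{n_{\varepsilon,\delta}\ge N\}$ are closed, by compactness and \eqref{values}, so this function is measurable.

The plan is to show that each of these points contributes a fixed amount to $Z_\tau(v)$. Separation of the values is what keeps the contributions from overlapping, in any dimension.

\begin{lemma}\label{l:mass}
Let $a\ge2\rho$ and $0<\varepsilon\le\tau$. Let $x_1,\dots,x_N$ be $\varepsilon$-critical for $v$, with values that differ pairwise by at least $33\tau^2/a$. Suppose there are points $q_i\in B(v+ax_i,\tau)$ such that
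\begin{equation}\label{compare}
\|G(u)-v\|^2\le\|u-q_i\|^2+\tau^2\qquad\text{for all }u\in B(q_i,2\sqrt d\,\tau).
\end{equation}
Then $N\le4Z_\tau(v)$.
\end{lemma}

\begin{proof}
Order the points by value. For $i\ne j$, put $D=a\|x_i-x_j\|$. By \eqref{values},
\[
33\tau^2|i-j|\le\tau D+D^2/4\le\tau^2+D^2/2.
\]
Therefore
\begin{equation}\label{sep}
a\|x_i-x_j\|\ge8\tau\sqrt{|i-j|},
\end{equation}
and $\|q_i-q_j\|\ge6\tau\sqrt{|i-j|}$. Let $A_i$ consist of the points of $B(q_i,2\sqrt d\,\tau)$ that are strictly closer to $q_i$ than to any other $q_j$. These sets are disjoint. The point $q_i+\tau\xi$ is at least as close to $q_j$ as to $q_i$ with probability at most $\exp(-\|q_i-q_j\|^2/(8\tau^2))\le e^{-9|i-j|/2}$. The sum of these bounds over $j\ne i$ is less than $1/4$. Also $\mathbb P(\|\xi\|>2\sqrt d)\le1/4$, by Markov's inequality. Hence \eqref{compare} yields
\[
\int_{A_i}p_\tau(G(u)-v)\,du\ge e^{-1/2}\,\mathbb P(q_i+\tau\xi\in A_i)\ge\tfrac12e^{-1/2}\ge\tfrac14.
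\]
Summing over $i$ completes the proof.
\end{proof}

\begin{theorem}[Quantitative Sard theorem]\label{t:sard}
Suppose $\varphi$ is proper and lsc, and let $\rho,\sigma>0$.
\begin{itemize}
\item[(i)] For all $\varepsilon>0$ and $a>2\rho$, with $\delta=33\varepsilon^2/(a-2\rho)$, one has $\E\,n_{\varepsilon,\delta}\le4\,\Wi(aK/\sigma)$.
\item[(ii)] With $\delta=66\varepsilon^2/\rho$, one has $\limsup_{\varepsilon\downarrow0}\E\,n_{\varepsilon,\delta}\le4\,\Wi(2\rho K/\sigma)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\tau^2=a\varepsilon^2/(a-2\rho)$, so that $\tau\ge\varepsilon$ and $\delta=33\tau^2/a$. Let $(x,s)\in S_\rho$ with $\|s-v\|\le\varepsilon$, and set $q=v+ax$. For any $u$, write $t=\|X(u)-x\|$. Lemma~\ref{l:minty}(i)--(ii) gives $\ip{G(u)-v}{X(u)-x}\ge-\rho t^2-\varepsilon t$. Since $u-q=G(u)-v+a(X(u)-x)$, we obtain
\[
\|u-q\|^2\ge\|G(u)-v\|^2+a(a-2\rho)t^2-2a\varepsilon t\ge\|G(u)-v\|^2-\tau^2.
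\]
Thus \eqref{compare} holds for every $\varepsilon$-critical point, and $n_{\varepsilon,\delta}\le4Z_\tau$. Lemma~\ref{l:minty}(iii) gives the claim.

(ii) Take $a=2\rho$ and $\tau=2\varepsilon$, so that again $\delta=33\tau^2/a$. The term $a(a-2\rho)t^2$ now vanishes, and we use differentiability instead. For $r>0$, let $U_r$ be the set of points $\bar u$ at which $G$ is differentiable and
\[
\|G(u)-G(\bar u)-\nabla G(\bar u)(u-\bar u)\|\le\frac{\|u-\bar u\|}{80d}\qquad\text{for all }u\in B(\bar u,r).
\]
As $r\downarrow0$, these sets increase to a set of full measure. Fix $r$, and let $\tau\le\min\{\sigma,r/(4\sqrt d)\}$. Take pairs $(x_i,s_i)$ as in the definition of $n_{\varepsilon,\delta}(v)$, and put $u_i=s_i+ax_i$ and $e_i=s_i-v$. Call $i$ \emph{regular} if $B(u_i,\tau)$ meets $U_r$.

For a regular $i$, choose $\bar u$ in this intersection. Set $J=\nabla G(\bar u)$ and $q_i=u_i-J^\top e_i$. Since $\|J\|\le1$, we have $q_i\in B(v+ax_i,\tau)$. Let $u\in B(q_i,2\sqrt d\,\tau)$ and $y=e_i+J(u-u_i)$. Then
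\[
\|y\|^2\le\|e_i\|^2+2\ip{J^\top e_i}{u-u_i}+\|u-u_i\|^2\le\tau^2/4+\|u-q_i\|^2\le9d\tau^2.
\]
Moreover, $\|u-\bar u\|\le4\sqrt d\,\tau\le r$. Applying the definition of $U_r$ at $u$ and at $u_i$ gives $\|G(u)-v-y\|\le5\sqrt d\,\tau/(80d)$. Consequently,
\[
\|G(u)-v\|^2\le\|y\|^2+\tfrac38\tau^2+\tfrac1{256}\tau^2\le\|u-q_i\|^2+\tau^2.
\]
By Lemma~\ref{l:mass}, there are at most $4Z_\tau(v)$ regular indices.

For the other indices, the balls $B(u_i,\tau)$ avoid $U_r$. They are disjoint by \eqref{sep}, whose proof used only the values. On each of them $\|G(u)-v\|\le2\tau$. Their number is therefore at most $C_d\int_{\R^d\setminus U_r}p_\tau(G(u)-v)\,du$, where $C_d$ depends only on $d$. Take expectations, and note that $p_{\sigma'}\le2^dp_{2\sigma}$ for $\sigma\le\sigma'\le2\sigma$. This gives
\[
\limsup_{\varepsilon\downarrow0}\E\,n_{\varepsilon,\delta}\le4\,\Wi(2\rho K/\sigma)+2^dC_d\int_{\R^d\setminus U_r}p_{2\sigma}(G(u))\,du.
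\]
The function $p_{2\sigma}\circ G$ is integrable by Lemma~\ref{l:minty}(iii), so the last term vanishes as $r\downarrow0$.
\end{proof}

\section{Complexity of Douglas-Rachford splitting through envelopes}\label{s:DR}

We now apply \eqref{DR} to the pair $(f_v,g)$. The standing assumptions are that
\begin{equation}\label{standing}
\begin{gathered}
f\text{ is $L$-smooth},\qquad g\text{ is proper, lsc and prox-bounded},\\
0<\lambda<2,\qquad 0<\gamma<\min\Big\{\gamma_g,\frac{2-\lambda}{2L}\Big\}.
\end{gathered}
\end{equation}
The bound $(2-\lambda)/(2L)$ is the one used in \cite{A}. It makes the following constant positive:
\[
c=\frac{\lambda(2-\lambda-2\gamma L)}{2(1+\gamma L)}\le\frac{1-\gamma L}2.
\]

\subsection{Descent properties of the envelope}

The first step of \eqref{DR} means that $z^k=x^k+\gamma\nabla f_v(x^k)$. Hence $y^k$ minimizes the model
\[
m(x^k,y)=f_v(x^k)+\ip{\nabla f_v(x^k)}{y-x^k}+g(y)+\tfrac1{2\gamma}\|y-x^k\|^2.
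\]
The minimum $\Phi_k=m(x^k,y^k)$ is the value of the DRE at $z^k$, and $\Phi_k\le\varphi_v(x^k)$. Up to constants, the next estimates are due to Themelis and Patrinos \cite{TP}. We include a proof because $\varphi_v$ need not have a minimizer.

\begin{proposition}[Descent estimates]\label{p:descent}
Suppose \eqref{standing} holds. Then, for all $k$,
\begin{equation}\label{descent}
\Phi_k-\Phi_{k+1}\ge c\gamma r_k^2,\qquad c\gamma r_k^2\le\Phi_k-\varphi_v(y^k)\le\gamma r_k^2.
\end{equation}
If $\rho\ge2/\gamma$, or if $\varphi$ is $\rho$-weakly convex, then each $y^k$ that lies in $K$ is $2r_k$-critical for $v$.
\end{proposition}

\begin{proof}
Let $h=x^{k+1}-x^k$ and $h'=\gamma(\nabla f(x^{k+1})-\nabla f(x^k))$. Then $\lambda(y^k-x^k)=h+h'$ and $\|h'\|\le\gamma L\|h\|$. Since $\Phi_{k+1}\le m(x^{k+1},y^k)$, expanding and using \eqref{smooth} gives
\begin{align*}
\Phi_k-\Phi_{k+1}&\ge f(x^k)-f(x^{k+1})+\ip{\nabla f(x^{k+1})}h+\frac{\|h\|^2-\|h'\|^2}{\lambda\gamma}-\frac{\|h\|^2}{2\gamma}\\
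&\ge\frac{(1+\gamma L)(2-\lambda-2\gamma L)}{2\lambda\gamma}\|h\|^2.
\end{align*}
The first estimate follows from $\lambda\gamma r_k\le(1+\gamma L)\|h\|$. By \eqref{smooth}, $\Phi_k-\varphi_v(y^k)$ lies between $\frac{1-\gamma L}2\gamma r_k^2$ and $\frac{1+\gamma L}2\gamma r_k^2$, which gives the second.

Minimality of $y^k$ says that $g$ satisfies \eqref{subgrad} at $y^k$ with modulus $1/\gamma$ and slope $\gamma^{-1}(x^k-y^k)-\nabla f_v(x^k)$. Adding \eqref{smooth}, we see that $\varphi$ satisfies it with modulus $L+1/\gamma\le2/\gamma$ and slope
\[
s^k=v+\gamma^{-1}(x^k-y^k)+\nabla f(y^k)-\nabla f(x^k).
\]
In particular $s^k\in\partial\varphi(y^k)$, so the modulus can be taken equal to $\rho$ in both cases. Finally, $\|s^k-v\|\le2r_k$.
\end{proof}

\subsection{Rate of convergence and smoothed complexity}

Once \eqref{EB} is available, the usual error bound argument \cite{LT,ASSS,A} gives a linear rate. Weak convexity is not needed.

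\begin{theorem}[Generic linear convergence]\label{t:linear}
Suppose \eqref{standing} holds. For almost every $v\in\R^d$, every bounded DR sequence for $(f_v,g)$ converges $R$-linearly. The common limit $\bar x$ of $\{x^k\}$ and $\{y^k\}$ is critical for $\varphi_v$, and $\{\Phi_k\}$ converges $Q$-linearly to $\varphi_v(\bar x)$.
\end{theorem}

\begin{proof}
Take $\rho=2/\gamma$, and discard the null sets of Proposition~\ref{p:generic} for all balls $K=B(0,R)$ with integer $R$. Given a bounded sequence, choose such a ball containing $\{y^k\}$. By \eqref{descent}, $\{\Phi_k\}$ is bounded below and $r_k\to0$. We also have
\begin{equation}\label{steps}
(1-\gamma L)\|x^{k+1}-x^k\|\le\|z^{k+1}-z^k\|=\lambda\gamma r_k,
\end{equation}
so $y^{k+1}-y^k\to0$. By \eqref{EB}, $\dist(y^k,\mathcal C(v))\le2\ell r_k$ for large $k$. As $\mathcal C(v)$ is finite, a single $\bar x\in\mathcal C(v)$ satisfies $\|y^k-\bar x\|\le2\ell r_k$ for all large $k$. Then \eqref{values} and \eqref{descent} show that $\Phi_k\downarrow\varphi_v(\bar x)$ and, with $M=\gamma+4\ell+2\rho\ell^2$,
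\[
\Phi_k-\varphi_v(\bar x)\le Mr_k^2\le\frac M{c\gamma}(\Phi_k-\Phi_{k+1}).
\]
This is $Q$-linear convergence. It forces $r_k\to0$ $R$-linearly, and summing \eqref{steps} gives the rate for the iterates.
\end{proof}

We turn to the whole run. Fix $\Delta>0$ and define
\[
T_\varepsilon(v)=\sup\ \#\{k\ge0:\ y^k\in K,\ r_k>\varepsilon\},
\]
where the supremum is over all DR sequences for $(f_v,g)$ with $\Phi_0-\min_K\varphi_v\le\Delta$. Thus the starting point and the choices of $y^k$ may depend on $v$. If $\{y^k\}$ stays in $K$, as happens when $\dom g\subseteq K$, then the stopping test is met at some $k\le T_\varepsilon(v)$. Each set $\{T_\varepsilon\ge N\}$ is a countable union of projections of compact sets of finite trajectories, so $T_\varepsilon$ is measurable.

\begin{lemma}\label{l:shell}
Suppose \eqref{standing} holds, and let $\rho$ be as in Proposition~\ref{p:descent}. For $\varepsilon,\delta>0$, every DR sequence satisfies
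\[
\#\{k:\ y^k\in K,\ \varepsilon/2<r_k\le\varepsilon\}\le\frac1c\Big(5+\frac{4\delta}{\gamma\varepsilon^2}\Big)\,n_{2\varepsilon,\delta}(v).
\]
\end{lemma}

\begin{proof}
Let $k_1<k_2<\cdots$ be these indices. The points $y^{k_i}$ are $2\varepsilon$-critical. For $i<j$, \eqref{descent} gives
\[
\varphi_v(y^{k_i})-\varphi_v(y^{k_j})\ge\Phi_{k_i}-\gamma\varepsilon^2-\Phi_{k_j}\ge\big((j-i)c/4-1\big)\gamma\varepsilon^2.
\]
This is at least $\delta$ when $j-i\ge M=\lceil4c^{-1}(1+\delta/(\gamma\varepsilon^2))\rceil$. Keeping $k_1,k_{1+M},k_{1+2M},\dots$ shows that there are at most $Mn_{2\varepsilon,\delta}(v)$ indices.
\end{proof}

We can now prove the main result.

\begin{theorem}[Smoothed complexity of DR splitting]\label{t:upper}
Suppose \eqref{standing} holds. Either let $\varphi$ be $\rho$-weakly convex with $0<\rho\le2/\gamma$, or make no further assumption and let $\rho=2/\gamma$. Define $W$ and $\Lambda$ by \eqref{Lambda}, and put $\bar\varepsilon=\sqrt{\Delta/(c\gamma)}$. There is an absolute constant $C$ such that:
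\begin{itemize}
\item[(i)] for every $\varepsilon\in(0,\bar\varepsilon)$,
\[
\E\,T_\varepsilon\le\frac Cc\,\Gamma\,\Big\lceil\log_2\frac{\bar\varepsilon}\varepsilon\Big\rceil,\qquad\text{where}\quad\Gamma=W\Big(1+\frac{\ln W}{2\gamma\rho}\Big)\le5(1+\ln W)(1+\Lambda);
\]
\item[(ii)] $\displaystyle\limsup_{\varepsilon\downarrow0}\frac{\E\,T_\varepsilon}{\ln(1/\varepsilon)}\le\frac Cc(1+\Lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $y^k\in K$, then \eqref{descent} gives $c\gamma r_k^2\le\Phi_0-\min_K\varphi_v\le\Delta$, that is, $r_k\le\bar\varepsilon$. Put $\varepsilon_j=2^{-j}\bar\varepsilon$. For any numbers $\delta_j>0$, Lemma~\ref{l:shell} yields
\begin{equation}\label{sum}
\E\,T_\varepsilon\le\frac1c\sum_{0\le j<\lceil\log_2(\bar\varepsilon/\varepsilon)\rceil}\Big(5+\frac{4\delta_j}{\gamma\varepsilon_j^2}\Big)\,\E\,n_{2\varepsilon_j,\delta_j}.
\end{equation}

(i) Choose $a=2\rho(1+1/\ln W)$ and $\delta_j=132\varepsilon_j^2/(a-2\rho)$. Lemma~\ref{l:wills} gives $\Wi(aK/\sigma)\le eW$. By Theorem~\ref{t:sard}(i), each term of the sum is at most
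\[
4eW\Big(5+528\,\frac{\ln W}{2\gamma\rho}\Big)\le2112\,e\,\Gamma.
\]
The bound on $\Gamma$ follows from $W\le1+4\Lambda$ and $W\ln W\le(W-1)(1+\ln W)$.

(ii) If $W\le2$, the claim follows from (i). Otherwise, choose $\delta_j=264\varepsilon_j^2/\rho$. By Theorem~\ref{t:sard}(ii), the upper limit of the terms in \eqref{sum} as $j\to\infty$ is at most $4W(5+1056/(\gamma\rho))$. This is at most an absolute multiple of $\Lambda$, because $\gamma\rho\le2$ and $W\le2(W-1)$. The same bound holds for the upper limit of their averages.
\end{proof}

\begin{remark}\label{r:upper}
We record two consequences.
\begin{itemize}
\item McMullen's inequality gives
\begin{equation}\label{width}
\Gamma\le\Big(1+\frac{w(K)}{\gamma\sigma}\Big)\exp\Big(\frac{2\rho\,w(K)}\sigma\Big).
\end{equation}
For a weakly convex problem, the smoothness constant enters only through $1/\gamma$, and hence linearly. The exponential factor is due to negative curvature alone.
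\item The proofs use the algorithm only through Proposition~\ref{p:descent} and a bound on the steps. The forward-backward method $x^{k+1}=y^k\in\prox_{\gamma g}(x^k-\gamma\nabla f_v(x^k))$, with $\gamma<\min\{\gamma_g,1/L\}$, satisfies that proposition with $c=(1-\gamma L)/2$, because $\Phi_{k+1}\le\varphi_v(y^k)$. Theorems~\ref{t:linear} and~\ref{t:upper} thus cover it as well, including the gradient and proximal point methods.
\end{itemize}
\end{remark}

\subsection{Sharpness of the bound}

We now show that the Wills functional, with the dilation $2\rho/\sigma$, is the right quantity for every $K$. On each face of an inscribed polytope we place many critical points with one almost flat direction. A weak coupling makes different points respond to different perturbations, so that their costs add up in expectation.

\begin{theorem}[Matching lower bound]\label{t:lower}
Let $K$ be any compact convex set with more than one point. Let $\sigma,\Delta,\gamma,\rho>0$ with $\gamma\rho\le1$, and let $\lambda\in(0,2)$ and $\theta\in(0,1)$. There is a proper lsc $\rho$-weakly convex $g$ with $\dom g\subseteq K$ such that, for $f=0$,
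\[
\liminf_{\varepsilon\downarrow0}\frac{\E\,T_\varepsilon}{\ln(1/\varepsilon)}\ge\theta\,\frac\Lambda\lambda.
\]
\end{theorem}

\begin{proof}
For $f=0$ the iteration is $y^k=\prox_{\gamma\varphi_v}(x^k)$, $x^{k+1}=x^k+\lambda(y^k-x^k)$. Put $\nu(v)=\liminf_{\varepsilon\downarrow0}T_\varepsilon(v)/\ln(1/\varepsilon)$. By Fatou's lemma, it suffices to achieve $\E\nu\ge\theta\Lambda/\lambda$.

\emph{Step 1: the function.} By \eqref{faces} and continuity, there are $\rho'\in(0,\rho)$, a polytope $P\subseteq K$, and finitely many disjoint closed cubes $Q$ such that
\begin{equation}\label{cubes}
\sum_Q\frac{(2\rho')^{j-1}D^j\beta_F}{(\sigma\sqrt{2\pi})^j}>\theta\,\frac{W-1}{2\rho}=\theta\gamma\Lambda.
\end{equation}
Here $Q$ has side $D$ and dimension $j\ge1$, and lies in the relative interior of a $j$-dimensional face $F$. We omit the dependence of $D$, $j$ and $F$ on $Q$. Choose smooth functions $\chi_Q:\R^d\to[0,1]$ with disjoint compact supports, with $\chi_Q=1$ near $Q$.

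For each cube take orthonormal affine coordinates $x=(x_1,x',x'')\in\R\times\R^{j-1}\times\R^{d-j}$ in which $Q=[0,D]^j\times\{0\}$. Fix $b=(b_2,\dots,b_j)$ with entries linearly independent over $\mathbb Q$. Number the cubes. For a large integer $M$, let $o_Q$ be the number of $Q$ divided by $M$, and put $\mu=D/M$. For a small $\eta>0$, define
\begin{gather*}
\omega(t)=-\frac{\rho'}2\dist\big(t,\mu(\mathbb Z+\tfrac12)\big)^2,\qquad
g_Q(x)=\sum_{i=2}^j\omega(x_i)+o_Qx_1+\eta x_1\ip b{x'}+\frac{\eta^2}2x_1^2,\\
g=\iota_P+\sum_Q\chi_Qg_Q.
\end{gather*}
The function $\omega$ is $\rho'$-weakly convex, so $g_Q$ is $(\rho'+O(\eta))$-weakly convex. On the support of $\chi_Q$, both $g_Q$ and its Lipschitz constant are $O(1/M+\eta)$. The product rule for distributional Hessians then shows that $g$ is $(\rho'+O(1/M+\eta))$-weakly convex. For $M$ large and $\eta$ small, this modulus is less than $\rho\le1/\gamma$. Proximal points are then characterized by their optimality conditions.

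\emph{Step 2: critical points.} Fix $Q$ and write $v=(v_1,v',v'')$ in the corresponding basis. Suppose
\begin{equation}\label{box}
\|v'\|_\infty<\rho'\mu/2,\qquad v''\in N_F.
\end{equation}
At the kinks $\mu\mathbb Z$ we have $\partial\omega=[-\rho'\mu/2,\rho'\mu/2]$. So for $2\le i\le j$, the inclusion $v_i\in\partial\omega(t)$ has $2M$ solutions in $[0,D)$, namely $k\mu$ and $(k+\frac12)\mu-v_i/\rho'$ for $0\le k<M$. Let $\hat x\in\R^{j-1}$ be one of the $(2M)^{j-1}$ vectors of such solutions. Let $\hat b$ be $b$ with zeros in the coordinates where $\hat x$ is at a kink, and put $\kappa=\eta^2(1+\|\hat b\|^2/\rho')$. Take $\eta$ small, depending on $v'$. For $t\in[0,D]$, set
\begin{equation}\label{interval}
v_1=o_Q+\eta\ip b{\hat x}+\kappa t,\qquad x^\star=(t,\ \hat x+\eta t\hat b/\rho',\ 0).
\end{equation}
Then $v\in\partial g(x^\star)$. Indeed, the first partial derivative of $g_Q$ at $x^\star$ is $v_1$. In a smooth coordinate the partial derivative is $(v_i-\eta tb_i)+\eta tb_i=v_i$. In a kink coordinate, $v_i-\eta tb_i$ lies in the interior of $\partial\omega(\hat x_i)$. Finally, $v''$ is normal to $P$ at $x^\star$.

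\emph{Step 3: slow sequences.} The equation $h=\eta^2+\eta^2\|\hat b\|^2/(\rho'+h)$ has a root $h\in(0,\kappa]$. The vector $\zeta=(1,\eta\hat b/(\rho'+h),0)$ is an eigenvector, with eigenvalue $h$, of the Hessian of $g_Q$ in $x_1$ and the smooth coordinates. The inclusions at the kinks persist under small displacements along $\zeta$. Thus $\alpha h\zeta\in\partial\varphi_v(x^\star+\alpha\zeta)$ for small $\alpha>0$, and
\[
\prox_{\gamma\varphi_v}(x^\star+\alpha\zeta)=x^\star+\frac{\alpha\zeta}{1+\gamma h}.
\]
Starting from $x^0=x^\star+\alpha\zeta$, we get $r_k=r_0\big(1-\frac{\lambda\gamma h}{1+\gamma h}\big)^k\ge r_0(1-\lambda\gamma\kappa)^k$, with $r_0>0$. Since $x^0\in F$ maximizes $\ip{v''}\cdot$ over $P$, the initial gap is at most $2\max_P|g|+\|(v_1,v')\|\operatorname{diam}P$. This is below $\Delta$ for $M$ large and $\eta$ small. Hence
\begin{equation}\label{slow}
\nu(v)\ge\frac{-1}{\ln(1-\lambda\gamma\kappa)}\ge\frac{1-\lambda\gamma\kappa}{\lambda\gamma\kappa}
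\end{equation}
for all $v_1$ in the interval described by \eqref{interval}, whose length is $\kappa D$.

\emph{Step 4: adding the contributions.} For almost every $v'$, the numbers $\ip b{\hat x}$ are distinct. If two choices of $\hat x$ have the same kink coordinates, this follows from rational independence. Otherwise, the difference is a nonconstant affine function of $v'$. Since $\kappa=O(\eta^2)$, the $(2M)^{j-1}$ intervals are disjoint for small $\eta$, and they shrink to $o_Q$.

The hyperplanes $H_Q=\{v:v_1=o_Q\}$ have different distances from the origin, so they are distinct. Let $R_Q$ be the open set of points strictly closer to $H_Q$ than to the other hyperplanes. The sets $R_Q$ are disjoint. For almost every $(v',v'')$, the point $(o_Q,v',v'')$ lies in $R_Q$, and so do our intervals for small $\eta$.

Integrate \eqref{slow} in $v_1$, and apply Fatou's lemma in $(v',v'')$ over the set \eqref{box}. With $M$ fixed, this gives
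\[
\liminf_{\eta\downarrow0}\E[\nu\,1_{R_Q}]\ge\frac{(2M)^{j-1}D}{\lambda\gamma}\cdot\frac{e^{-o_Q^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\cdot\mathbb P\Big(\|v'\|_\infty<\frac{\rho'D}{2M}\Big)\cdot\beta_F.
\]
As $M\to\infty$, the right side tends to the term of $Q$ in \eqref{cubes} divided by $\lambda\gamma$. Sum over $Q$, and choose first $M$ large and then $\eta$ small. We obtain $\E\nu>\theta\Lambda/\lambda$.
\end{proof}

Theorems~\ref{t:upper}(ii) and~\ref{t:lower} prove \eqref{main}. By \eqref{hadwiger}, $\Lambda\ge w(K)/(\gamma\sigma)$, so the two bounds have the same order whenever $\gamma\sigma\le w(K)$.

\begin{remark}
The bound in Proposition~\ref{p:generic} is exact. In Step 1, take $g_Q=\sum_{i=1}^j\omega(x_i)$, with cutoffs that vanish near the vertices of $P$. Then $Q$ contains at least $(2M)^j$ critical points whenever $\|(v_1,v')\|_\infty<\rho'\mu/2$ and $v''\in N_F$, and some vertex is always critical. These counts add, and \eqref{faces} applies as before. Hence $\Wi(2\rho K/\sigma)$ is the supremum of the expected number of critical points of $\varphi_v$ over all $\rho$-weakly convex $\varphi$ with domain in $K$.
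\end{remark}

\section{Examples}\label{s:ex}

\paragraph{Boxes and $\ell_1$ balls.} For $K=[0,D]^d$, one has $W=(1+2\rho D/(\sigma\sqrt{2\pi}))^d$. In fixed dimension, the expected number of iterations is thus polynomial in $1/\sigma$ and logarithmic in $1/\varepsilon$, for every lsc $g$ with bounded domain. For the $\ell_1$ ball of radius $R$, one has $w(K)\le R\sqrt{2\ln(2d)}$. If $R$, $\rho$, $\gamma$ and $\sigma$ are fixed, then \eqref{width} grows more slowly than any power of $d$.

\paragraph{Regularized least squares.} Let $f(x)=\frac12\|Ax-\bar b-e\|^2$, with $A$ injective and $e\sim\mathcal N(0,\varsigma^2I)$. Up to a constant, the noise tilts the objective by $A^\top e$. This vector has the law of $v+\tilde v$, where $\tilde v$ is an independent Gaussian vector and $\sigma$ is $\varsigma$ times the least singular value of $A$. After conditioning on $\tilde v$, Theorems~\ref{t:linear} and~\ref{t:upper} apply to the problem as given, for any penalty allowed by \eqref{standing}. If $A$ has a kernel, as in the experiments of \cite{A}, our theorems require an added perturbation.

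\paragraph{Slow convergence with high probability.} The proof of Theorem~\ref{t:lower} uses rare perturbations, and its slow limits include saddle points. Exponential slowness needs neither. Let $d=n+1\ge2$, $f=0$, $\gamma<1/2$, and consider the $2$-weakly convex function
\[
g(t,s)=2^{-n}t^2+t\sum_{i=1}^n2^{-i}s_i-\tfrac12\|s\|^2+\iota_{[-1,1]^d}(t,s).
\]
For $\sigma^{-1}=4\sqrt{\ln(2d)}$, we have $\|v\|_\infty\le1/2$ with probability at least $1-1/(2d)$. In that event, some $s\in\{\pm1\}^n$ satisfies $|v_1-\sum_i2^{-i}s_i|\le2^{-n}$. The derivative of $\varphi_v(\cdot,s)$ then vanishes at a point with $|t|\le1/2$. There, the derivative of the quadratic part of $\varphi_v$ in $s_i$ has the sign of $-s_i$, so $(t,s)$ is a strict local minimizer. As in Step 3 above, DR approaches it along the $t$ direction with a contraction factor of at least $1-\lambda\gamma2^{2-d}$.

\section{Concluding remarks}\label{s:end}

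After a Gaussian linear perturbation, nonconvex DR splitting converges linearly without regularity assumptions, and its total cost is governed by the Wills functional of the domain. The two envelopes play complementary roles. The Moreau envelope limits the number of almost critical values, and the DRE limits the time spent at each of them.

The guarantees concern the perturbed problem, and they are compatible with the $\varepsilon^{-2}$ worst-case lower bound of \cite{CDHS}. Our lower bound is for DR with an adversarial starting point, and makes no claim about other algorithms. We have not determined whether the factor $1+\ln W$ is needed at finite accuracy, nor the exact order for a starting point chosen independently of the perturbation.

\end{document}
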